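# A Sharp Clustering Threshold and the Minimal Penalty for Edge Cross-Validation on Homogeneous Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for network cross-validation assume independent edges, although observed networks often contain far more triangles than sparse block models produce. We condition on the network and treat the split as the only source of randomness. Our main results concern nearly regular graphs with average degree $d\gg\log^4n$ whose local spectral measures have a common limit and bounded sixth moments. For these graphs we determine the asymptotic validation curve of low-rank completion.

Suppose also that all local moments are bounded, which forces $d=n^{o(1)}$. Then, on every such sequence of graphs, unpenalized edge cross-validation selects the largest of a fixed set of candidate ranks once the limit of $\sqrt d$ times the clustering coefficient exceeds an explicit constant. For ten folds the constant is about $0.628$. It is sharp: below it, the procedure is consistent on random intersection graphs with communities and $d\gg\log^8 n$. For those graphs we also find the exact minimal penalty. Further results, without sharp constants, cover least squares block models and singular value thresholding.

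## 1 Introduction

The stochastic block model (Holland et al., 1983), its degree-corrected version (Karrer and Newman, 2011) and the graphon model are standard descriptions of the large-scale structure of a network. To use them, one must choose a model class and a number of communities. Cross-validation (CV) is attractive for this task because it appears to need so few assumptions.

Chen and Lei (2018) introduced CV by node splitting. Li et al. (2020) introduced edge cross-validation (ECV), which samples node pairs and completes the training matrix by a truncated singular value decomposition. Both papers prove guarantees against underfitting, as do Chakrabarty et al. (2025) for subsampling and Wang and Wang (2026) for data fission. Yang, Chen and Yang (2025) add a complexity penalty and obtain full consistency within and across model classes. They treat bipartite networks in Yang et al. (2026).

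All of this theory assumes that edges are independent given the latent variables. That assumption is what prevents the validation edges from sharing noise with the training edges, and it is doubtful when links form in groups. Saldaña et al. (2017) proposed an information criterion with such dependence in mind. In regression, correlated errors are known to make CV overfit (Opsomer et al., 2001). We know of no corresponding analysis for network CV.

Two observations of Yang et al. (2025) motivate such an analysis. On a network of co-purchased books, their Table F.2 shows ECV choosing two communities with two or three folds, but mostly eight to ten communities with ten or fifteen folds. On both of their large networks, the graphon defeats the block models despite the penalty. We therefore ask how much transitivity CV tolerates, how this depends on the splitting ratio, and when a penalty repairs it.

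This paper makes three contributions.

1. For locally homogeneous graphs (Assumption 1), we compute how much each spectral component lowers the validation loss (Theorem 1). No generative model is used.
2. We find an explicit threshold $\gamma_c(w)$, where $w$ is the training proportion. Let $\gamma$ be the limit of $\sqrt d$ times the clustering coefficient. If $\gamma>\gamma_c(w)$, unpenalized rank selection overfits on **every** locally homogeneous sequence with bounded moments (Theorem 2). Random intersection graphs attain both this threshold and the accompanying lower bound on the penalty (Theorem 3).
3. Without homogeneity, we show that enough triangles make CV reject every balanced block model in favor of its best refinement (Theorem 4). A suitable penalty makes least squares selection among block models consistent under any dependence with small spectral norm (Proposition 1). On strongly clustered intersection graphs, no penalty of the order of the block signal stops singular value thresholding from winning (Proposition 2).

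The closest exact results concern the rank of a noisy matrix. Perry (2009) studied CV with independent noise. Gavish and Donoho (2014) and Donoho et al. (2023) found optimal singular value thresholds, the latter under correlated noise. These works do not address noise shared between training and validation entries.

Our proofs use the matrix inequalities of Bandeira et al. (2023) and Brailovskaya and van Handel (2024). The eigenvalue locations in Theorem 1 have the form found by Capitaine et al. (2011) for deformed Wigner matrices. Theorem 2 is related to the Alon–Boppana bound with triangles of Chapman et al. (2020). It rests on identifying free cumulants with sums over simple cycles, a relation known for rotationally invariant matrices (Maillard et al., 2019).

Section 2 describes the setting. Section 3 treats the number of communities, Section 4 block models, and Section 5 graphons. Section 6 discusses limitations, and the Appendix contains the proofs.

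## 2 Methodology

### 2.1 Notation

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\circ$ for the entrywise product. "With high probability" (w.h.p.) means with probability tending to one. The constant $C$ may change from line to line.

Let $A=A_n$ be the adjacency matrix of a simple graph on $n$ nodes. It has degrees $d_i$, average degree $d$ and maximum degree $D$. Unless stated otherwise, $A$ is deterministic. Put $H=A/\sqrt d$. The clustering coefficient is
$$\mathcal C_n=\frac{\operatorname{tr}A^3}{\sum_i d_i(d_i-1)} .$$
For a unit vector $v$, the spectral measure $\mu_v$ is defined by $\int f\,d\mu_v=v^\top f(H)v$. We call a unit vector *sparse* if it has at most $L=\lceil\log n\rceil$ nonzero entries.

### 2.2 Locally Homogeneous Networks

**Assumption 1 (Local homogeneity).** We have $d/\log^4n\to\infty$. Uniformly over sparse $v$, the measure $\mu_v$ converges weakly to a probability measure $\mu$, and $v^\top H^6v=O(1)$.

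**Assumption 2 (Bounded moments).** For every fixed $p$, $v^\top H^pv=O(1)$ uniformly over sparse $v$.

Together these say that all nodes have asymptotically the same numbers of closed walks, and that no small set of nodes is unusually well connected. They place no restriction on the number of communities.

Taking $v$ to be a coordinate vector, Assumption 1 gives $d_i=(1+o(1))d$ uniformly in $i$. It also shows that $\mu$ has mean zero and variance one, and that
$$\gamma:=\lim_{n\to\infty}\mathcal C_n\sqrt d=\int x^3\,d\mu(x).$$
Since $\|H\|\ge\sqrt d$, Assumption 1 implies $d=O(n^{1/3})$, and Assumption 2 implies $d=n^{o(1)}$.

**Example 1 (Co-purchase networks).** This is a random intersection graph (Karoński et al., 1999) with communities. Divide $n$ items into $K$ equal classes and $N$ baskets into $K$ equal types. Fix a nonsingular nonnegative $K\times K$ matrix $b$ whose row and column averages all equal one.

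An item of class $j$ enters a basket of type $l$ with probability $p_nb_{jl}$, independently over all pairs. Let $B$ be the $n\times N$ incidence matrix. Two items are joined when they share a basket. With $r=Np_n$ and $s=np_n$, we assume
$$n/N\to\gamma^2\in(0,\infty),\qquad \log^8n\ll rs\ll(n/\log n)^{1/3}.$$

### 2.3 Penalized Edge Cross-Validation

Fix $w\in(0,1)$ and put $\tau=(1-w)/w$. Let $M$ be symmetric with zero diagonal and independent Bernoulli$(w)$ entries above the diagonal. The training graph is $Y=M\circ A$. The validation loss of a matrix $Q$ is
$$\mathrm{CV}(Q)=\frac1{1-w}\sum_{i\ne j}(1-M_{ij})(A_{ij}-Q_{ij})^2 .$$
The training loss is the same sum with weights $M_{ij}/w$. Define $X$ by $Y/(w\sqrt d)=H+X$. Let $\theta_1,\theta_2,\dots$ be the eigenvalues of $H+X$ in decreasing order of absolute value, with orthonormal eigenvectors $u_1,u_2,\dots$.

> **Algorithm 1.** *Input:* $A$, $w$, a fixed bound $K_{\max}$ and a constant $\lambda\ge0$.
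>
> *Step 1.* Draw $M$ and form the completions $\hat A_k=\sqrt d\sum_{l\le k}\theta_lu_lu_l^\top$.
>
> *Step 2.* Return $\hat K=\arg\min_{1\le k\le K_{\max}}\{\mathrm{CV}(\hat A_k)+\lambda dk\}$.

With $\lambda=0$ this is the rank selector of Li et al. (2020). In the units of Yang et al. (2025), the penalty per unit of complexity is $(1+o(1))\lambda d/n^2$, and the range in their Theorem 1 corresponds to $1\ll\lambda\ll d$.

Our loss comparisons hold w.h.p. for each split. The selection results therefore also hold after averaging over a fixed number of splits. This includes $V$-fold CV with independent fold assignments, where $w=1-1/V$.

## 3 Selection of the Number of Communities

### 3.1 The Validation Curve

With $\hat A_0=0$, define the gain of the $k$th component by
$$\Gamma_k=\{\mathrm{CV}(\hat A_{k-1})-\mathrm{CV}(\hat A_k)\}/d .$$
Let $g(z)=\int(z-x)^{-1}d\mu(x)$. Let $\mu^t$ be the free convolution of $\mu$ with the semicircle law of variance $t>0$. Its Cauchy transform $G_t$ satisfies
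$$G_t(z)=g\big(z-tG_t(z)\big),\qquad \operatorname{Im}z>0. \tag{3.1}$$
By Biane (1997), $\mu^t$ has no atoms, and $G_t$ extends to a bounded continuous function on the closed upper half-plane. For real $x$ we write $G(x)=\operatorname{Re}G_\tau(x)$.

**Theorem 1 (The validation curve).** *Under Assumption 1, for every fixed $k$,*
$$\Gamma_k=\theta_k^2-\frac4w\,\theta_kG(\theta_k)+o_{\mathbb P}(1+\theta_k^2). \tag{3.2}$$
*Suppose further that all but a bounded number of eigenvalues of $H$ lie in a fixed interval, and that for some fixed $j$ the $j$th largest tends to $\beta<\infty$. Then the $j$th largest eigenvalue of $H+X$ tends in probability to $\psi(\beta,\tau)$, where*
$$\psi(\beta,t)=\inf_{\omega>\beta}\{\omega+tg(\omega)\}.$$
*The reflected statement holds for the smallest eigenvalues.*

**Remark 1.** If $\mu$ is the semicircle law, the leading term of (3.2) is positive exactly when $|\theta_k|>4/\sqrt{3w}$. This is the threshold of Gavish and Donoho (2014), and it lies above the noise edge $2/\sqrt w$. For other laws $\mu$, the noise edge can itself have positive gain.

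### 3.2 A Threshold for All Locally Homogeneous Networks

For $\gamma\ge0$, let $x\ge1$ be the unique solution of
$$(1-1/x)\sqrt{x^2+\tau}=\gamma,$$
and define
$$\kappa(\gamma,w)=\frac{(x^2+x+2\tau)(x^2+x-4-2\tau)}{x^2+\tau}. \tag{3.3}$$
Then $\kappa(\gamma,w)$ has the sign of $\gamma-\gamma_c(w)$, where
$$\gamma_c(w)=\Big(1-\frac1{x_c}\Big)\sqrt{x_c^2+\tau},\qquad x_c=\frac{\sqrt{9+8/w}-1}{2}. \tag{3.4}$$

| Number of folds | 2 | 3 | 5 | 10 | limit $w\uparrow1$ |
|---|---|---|---|---|---|
| $\gamma_c$ | 1.118 | 0.851 | 0.709 | 0.628 | $(\sqrt{17}-3)/2\approx0.562$ |

**Theorem 2 (Clustering forces overfitting).** *Suppose Assumptions 1 and 2 hold and $\lim\mathcal C_n\sqrt d=\gamma>\gamma_c(w)$. Then $\Gamma_k\ge\kappa(\gamma,w)-o_{\mathbb P}(1)$ for every fixed $k$. Consequently, for every $K_{\max}$ and every $\lambda<\kappa(\gamma,w)$, including $\lambda=0$,*
$$\mathbb P(\hat K=K_{\max})\to1 .$$

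**Remark 2.** The gain (3.2) depends on all of $\mu$, but Theorem 2 needs only the number of triangles. The reason is that the free cumulants of $\mu$ count cycles, and triangles force cycles of every length.

### 3.3 Sharpness and the Minimal Penalty

**Theorem 3 (Exact transition for co-purchase networks).** *In Example 1, Assumption 1 holds in probability, as does Assumption 2 when $rs=n^{o(1)}$. Moreover, $d/(rs)\to1$ and $\mathcal C_n\sqrt d\to\gamma$ in probability, and $A$ is within $O_{\mathbb P}(d^{3/4})$ in spectral norm of the $K$-block matrix $(\mathbb EB)(\mathbb EB)^\top$. In probability,*
$$\Gamma_k\to\infty\quad(k\le K),\qquad \Gamma_k\to\kappa(\gamma,w)\quad(k>K\text{ fixed}).$$
*Hence, for $K_{\max}>K$,*
$$\mathbb P(\hat K=K)\to1\ \text{ if }\lambda>\kappa(\gamma,w),\qquad \mathbb P(\hat K=K_{\max})\to1\ \text{ if }\lambda<\kappa(\gamma,w).$$

In particular, unpenalized ECV is consistent in Example 1 when $\gamma<\gamma_c(w)$. Neither $\gamma_c$ nor $\kappa$ can therefore be improved in Theorem 2. We do not claim consistency below $\gamma_c$ for every homogeneous network.

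**Remark 3.** The function $\gamma_c(w)$ is decreasing, and $\gamma_c(w)\sim\sqrt{3/w}$ as $w\to0$. For example, at $\gamma=0.75$, two-fold and three-fold ECV are consistent in Example 1, while five-fold and ten-fold ECV select $K_{\max}$. Table F.2 of Yang et al. (2025) moves in the same direction. That table uses block model fits on 105 nodes, so the comparison is only qualitative.

## 4 Selection between Block Models

The results of this section require no homogeneity. A labeling is fitted by averaging $A_{ij}$ over the training pairs in each pair of blocks. An *admissible refinement* splits every block into two parts, each containing at least a third of the block.

**Theorem 4 (Triangles force refinement).** *Let $A$ be any sequence of graphs with $\log^4n\ll D\ll\sqrt n$. Fix $k$ and $\pi_0>0$, and suppose*
$$\gamma_n:=\frac{\operatorname{tr}A^3}{nD^{3/2}}\ge15\sqrt{\frac{k}{w(1-w)}} .$$
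*Then w.h.p. the following holds simultaneously for all labelings with $k$ blocks of size at least $\pi_0n$. The admissible refinement with the smallest training loss lowers the validation loss by at least $\gamma_n^2D/20$.*

The initial labeling may be the true one or the balanced output of any clustering algorithm. In either case, unpenalized CV will not stop at it.

In the other direction, the penalty of Yang et al. (2025) does not need independent edges. Let $\mathcal P_1\subset\dots\subset\mathcal P_q$ be a fixed number of closed classes of symmetric matrices with uniformly bounded rank and entries in $[0,CD/n]$. Affiliation, general and degree-corrected block models with bounded parameters are examples. Let $\hat P_j$ minimize the training loss over $\mathcal P_j$.

**Proposition 1 (Penalization under arbitrary dependence).** *Suppose $D\gg\log^4n$. Let $P\in\mathcal P_{j^*}$ be at Frobenius distance at least $cD$ from every smaller class, for a constant $c>0$. If*
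$$\|A-P\|^2+D\ll\Lambda_n\ll D^2,$$
*then w.h.p. $j^*$ is the unique minimizer of $\mathrm{CV}(\hat P_j)+j\Lambda_n$.*

## 5 Selection between Block Models and Graphon Models

Fix $h\ge2/\sqrt w$. Let $\hat P_{\rm svt}$ retain the eigenvalues of $Y/w$ that exceed $h\sqrt d$ in absolute value, and then clip the entries to $[0,1]$. This is a sparse version of the graphon estimator of Chatterjee (2015).

**Proposition 2 (The graphon estimator wins).** *There is a constant $\gamma_1(w,h)$ such that the following holds w.h.p. in Example 1 when $\gamma>\gamma_1(w,h)$. For every matrix $Q$ with entries in $[0,Cd/n]$,*
$$\mathrm{CV}(Q)-\mathrm{CV}(\hat P_{\rm svt})\ge nd/2 .$$

**Remark 4.** The squared Frobenius norm of the entire block signal is of order $d^2=o(nd)$. Theorem 5 of Yang et al. (2025) requires a penalty gap of $o(d^2)$ in our units, so that a true graphon can be detected. No penalty of that size changes the outcome here, although $A$ is within $o(d)$ of a block matrix in spectral norm. Selection of a graphon estimator is therefore not by itself evidence against large-scale block structure.

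## 6 Discussion

On homogeneous sparse networks, a clustering coefficient of order $d^{-1/2}$ is enough to make unpenalized ECV select the largest available rank. The tolerated amount of clustering falls as the number of folds grows. Above the threshold a penalty is necessary, and Theorem 3 gives its exact size for co-purchase networks.

Several questions remain open. Our sharp constants apply to low-rank completion on nearly regular graphs. With unequal degrees, (3.1) would have to be replaced by a system of equations. We have not determined a sharp threshold for least squares block models. Nor have we analyzed the comparison of spectral clusterings with surplus clusters, or neighborhood smoothing.

## Appendix A: Proofs

### A.1 Supporting Lemmas

Let $T=T_0+\sum_e\xi_eB_e$ be a real symmetric matrix of dimension $O(n)$. Here $T_0$ and the $B_e$ are deterministic, and the $\xi_e$ are independent and centered with $|\xi_e|\le1$. Put
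$$\mathcal S[F]=\mathbb E\,(T-T_0)F(T-T_0).$$
Let $T_{\rm free}$ be the operator obtained by replacing the $\xi_e$ with free semicircular variables of the same variances.

**Lemma A.1.** *Suppose $\|\mathcal S[I]\|\le\sigma^2$ for a constant $\sigma$, and $\|\sum_ea_eB_e\|_F\le\epsilon_n\|a\|$ for all $a$, where $\epsilon_n\log^2n\to0$.*

*(a) W.h.p. every eigenvalue of $T$ is within $o(1)$ of the spectrum of $T_{\rm free}$. For every positive definite $F$,*
$$\lambda_{\max}(T_{\rm free})\le\lambda_{\max}(T_0+F^{-1}+\mathcal S[F]).$$
*In particular, $\|T-T_0\|\le2\|\mathcal S[I]\|^{1/2}+o(1)$ w.h.p.*

*(b) Fix $z$ with $\operatorname{Im}z>2\sigma$. If $\|F\|\le1/\operatorname{Im}z$ and $\|F^{-1}-z+T_0+\mathcal S[F]\|\to0$, then $\|\mathbb E(z-T)^{-1}-F\|\to0$.*

*(c) Suppose $\|T_0\|=O(1)$, and let $f$ be bounded and continuous. Then $v^\top\{f(T)-\mathbb Ef(T)\}v\to0$ in probability, uniformly over any deterministic set of $\exp\{O(\log^2n)\}$ vectors in the unit ball.*

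*Proof.* The summands have norm at most $\epsilon_n$, and the covariance matrix of the entries has norm at most $\epsilon_n^2$. Brailovskaya and van Handel (2024, Section 2.3) then give the spectral inclusion in (a), with error
$$O\big(\epsilon_n^{1/2}\log^{3/4}n+\epsilon_n^{1/3}\log^{2/3}n+\epsilon_n\log n\big)=o(1).$$
The variational bound is due to Lehner (1999). Taking $F$ to be a multiple of $I$ gives the norm bound.

For (b), Brailovskaya and van Handel (2024, Section 2.2) and Bandeira et al. (2023, Theorem 2.8) show that $\mathbb E(z-T)^{-1}$ is within $o(1)$ in norm of the matrix-valued Cauchy transform $F_0$ of $T_{\rm free}$. This transform satisfies $\|F_0\|\le1/\operatorname{Im}z$ and $F_0^{-1}=z-T_0-\mathcal S[F_0]$ (Haagerup and Thorbjørnsen, 2005). Thus
$$F_0-F=F_0\{\mathcal S[F_0-F]+o(1)\}F .$$
The completely positive map $\mathcal S$ has norm at most $\sigma^2$, so $\|F_0-F\|\to0$.

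For (c), choose $C$ such that $\|T\|\le C$ w.h.p., and take a real $z\ge C+1$. The function
$$\xi\mapsto\max_{\|y\|\le1}\{2v^\top y-y^\top(z-T)y\}$$
is convex and $\epsilon_n$-Lipschitz. It equals $v^\top(z-T)^{-1}v$ when $\|T\|\le C$. By Talagrand's inequality, it deviates from its median by more than $\eta$ with probability at most $4\exp(-c\eta^2/\epsilon_n^2)$. Take a union bound over $v$. The functions $x\mapsto(z-x)^{-1}$ with $z\ge C+1$ span a dense subspace of the continuous functions on $[-C,C]$, which finishes the proof. ∎

The lemma applies to $X$ with $\epsilon_n=O(d^{-1/2})$. The sparse vectors have a $1/n$-net of size $\exp\{O(\log^2n)\}$, so (c) holds uniformly over them.

Define $W$ by $W_{ij}=(1-M_{ij})/(1-w)-1$ for $i\ne j$, and $W_{ii}=-1$.

**Lemma A.2.** *Let $\delta(y)$ be the sum of the $L$ largest values of $|y_i|$. W.h.p., for all $y$ with $\|y\|_1\le1$,*
$$|y^\top Wy|\le C\{\delta(y)+L/n\}^{1/2}.$$

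*Proof.* For $1\le q\le n$, consider the vectors with exactly $q$ nonzero entries, each equal to $\pm1/q$. There are at most $(2n)^q$ of them. Hoeffding's inequality and a union bound show that w.h.p.
$$|a^\top Wa'|\le C\sqrt{(\log n)/q}$$
for all $q$ and all pairs $a,a'$ of such vectors. The diagonal of $W$ contributes at most $1/q$. By bilinearity, the bound extends to their convex hull, which is $\{a:\|a\|_1\le1,\ \|a\|_\infty\le1/q\}$.

Deleting the $L$ largest entries of $y$ changes $y^\top Wy$ by at most $C\delta(y)$. The remaining entries are at most $\delta(y)/L$ in absolute value. Now take $q=\min\{n,\lfloor L/\delta(y)\rfloor\}$. ∎

### A.2 Proof of Theorem 1

The rescaled validation graph satisfies
$$\frac{A-Y}{(1-w)\sqrt d}=H+X-\frac X{1-w}.$$
Put $y_{lk}=u_l\circ u_k$. Expanding the loss gives
$$\Gamma_k=\theta_k^2-\frac{2\theta_k}{1-w}\,u_k^\top Xu_k-\theta_k^2\,y_{kk}^\top Wy_{kk}-2\sum_{l<k}\theta_l\theta_k\,y_{lk}^\top Wy_{lk}. \tag{A.1}$$
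It suffices to argue along subsequences on which the $j$th largest and $j$th smallest eigenvalues of $H$ converge in $[-\infty,\infty]$ for every fixed $j$. By Lemma A.1, $\|X\|=O(1)$ w.h.p. All limits of random quantities below are in probability.

**Step 1. Diverging eigenvalues.** Let $\eta_l=\sup|v^\top u_l|$, the supremum being over sparse $v$. By Cauchy–Schwarz, $\|y_{lk}\|_1\le1$ and $\delta(y_{lk})\le\eta_l$. Since $0\le H+X\le H/w$ entrywise,
$$\eta_l^2\theta_l^6\le w^{-6}\sup_v|v|^\top H^6|v|=O(1).$$
Also $\theta_l^2L/n=O(dL/n)\to0$. Lemma A.2 therefore gives
$$\theta_l\,y_{lk}^\top Wy_{lk}\to0\quad\text{whenever }|\theta_l|\to\infty. \tag{A.2}$$
If at least $k$ eigenvalues of $H$ diverge, then $\theta_1,\dots,\theta_k$ diverge, and (3.2) follows from (A.1).

We may now assume that a fixed finite number of eigenvalues of $H$ diverge and that the others stay bounded. The measure $\mu$ is the limiting empirical spectral law of $H$, so it has compact support. Let $\mathcal V$ be the span of the eigenvectors with bounded eigenvalues, and let $\Pi$ be the projection onto $\mathcal V$. For fixed $a>0$, let $T(a)$ be the compression of $H+aX$ to $\mathcal V$, and put $t=a^2\tau$. Let $\beta_j\ge\max\operatorname{supp}\mu$ be the limit of the $j$th largest eigenvalue of $H$ on $\mathcal V$.

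**Step 2. The variance map.** For any matrix $F$,
$$(\mathbb E\,XFX)_{ij}=\frac\tau d\Big\{1_{\{i=j\}}\sum_lA_{il}F_{ll}+A_{ij}F_{ji}\Big\}.$$
The absolute row and column sums of $A\circ F^\top$ are at most $\sqrt D\|F\|$. The second term thus has norm $O(d^{-1/2}\|F\|)$.

Let $F$ equal $(\omega-H)^{-1}$ on an $H$-invariant subspace of bounded codimension, and zero on its orthogonal complement. Here $\omega$ is fixed, and is either nonreal or larger than the limit of the top eigenvalue on that subspace. Then $F$ differs by a matrix of bounded rank and norm from $f(H)$, for a bounded continuous $f$ with $\int f\,d\mu=g(\omega)$. The diagonal of the difference has bounded $\ell_1$ norm. Assumption 1 gives $f(H)_{ll}\to g(\omega)$ uniformly in $l$, and hence
$$\|a^2\,\mathbb E\,XFX-tg(\omega)I\|\to0. \tag{A.3}$$

**Step 3. Eigenvalue limits.** We claim that the $j$th largest eigenvalue of $T(a)$ satisfies
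$$\lambda_j(T(a))\to\psi(\beta_j,t). \tag{A.4}$$
For the upper bound, remove the top $j-1$ eigenvectors of $H$ from $\mathcal V$. On the remaining subspace, apply Lemma A.1(a) with $F=(\omega-H)^{-1}$ and $\omega>\beta_j$. By (A.3) and the Courant–Fischer theorem,
$$\lambda_j(T(a))\le\omega+tg(\omega)+o_{\mathbb P}(1).$$

For the lower bound, put $\Omega(z)=z-tG_t(z)$, so that $\operatorname{Im}\Omega(z)\ge\operatorname{Im}z$. By (3.1), (A.3) and Lemma A.1(b), for large $\operatorname{Im}z$ we have, on $\mathcal V$,
$$\|\mathbb E(z-T(a))^{-1}-(\Omega(z)-H)^{-1}\|\to0. \tag{A.5}$$
Let the columns of $V$ be the top $j$ eigenvectors of $H$ on $\mathcal V$. Lemma A.1(c) and polarization give, for bounded continuous $f$,
$$V^\top f(T(a))V\to\operatorname{diag}\Big(\int f\,d\nu_1,\dots,\int f\,d\nu_j\Big), \tag{A.6}$$
where $\nu_l$ is the probability measure with Cauchy transform $1/(\Omega(z)-\beta_l)$.

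Suppose that $\nu_l$ has no mass above $z_0$. Its Cauchy transform is then positive and analytic on $(z_0,\infty)$. Thus $\Omega$ extends to that interval with $\Omega(z)>\beta_l$. By (3.1), every $z>z_0$ satisfies
$$z=\Omega(z)+tg(\Omega(z))\ge\psi(\beta_l,t),$$
so $z_0\ge\psi(\beta_l,t)$.

It follows that each of $\nu_1,\dots,\nu_j$ has mass above $\psi(\beta_j,t)-\varepsilon$. Choose $f$ to be positive above this point and zero elsewhere. The limit in (A.6) is then nonsingular, so $f(T(a))$ has rank at least $j$ w.h.p. This proves (A.4).

**Step 4. The contribution of the split.** The function $\omega\mapsto\omega+tg(\omega)$ is strictly convex, so it has a unique minimizer $\omega_*$ on $[\beta,\infty)$. Hence $\psi$ is differentiable in $t$, with $\partial_t\psi=g(\omega_*)$.

On $(\omega_*,\infty)$ the same function has positive derivative. Its inverse continues $\Omega$, and hence $G_t$, analytically to $(\psi,\infty)$. Therefore
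$$\operatorname{supp}\mu^t\subset(-\infty,\psi(\beta,t)],\qquad \partial_t\psi(\beta,t)=G_t(\psi(\beta,t)). \tag{A.7}$$

Let $v_1,\dots,v_j\in\mathcal V$ be orthonormal random vectors with $v_l^\top T(1)v_l\to\psi(\beta_l,\tau)$. Ky Fan's inequality and (A.4) give
$$(a-1)\sum_{l\le j}v_l^\top Xv_l\le\sum_{l\le j}\{\psi(\beta_l,a^2\tau)-\psi(\beta_l,\tau)\}+o_{\mathbb P}(1).$$
Let $a\to1$ from each side, and then subtract the results for $j$ and $j-1$. This yields
$$v_j^\top Xv_j\to2\tau G(\psi(\beta_j,\tau)). \tag{A.8}$$

**Step 5. Return to $H+X$.** Uniformly for bounded real $\theta$, the compression of $H+X-\theta$ to $\mathcal V^\perp$ has an inverse of norm $o(1)$. The off-diagonal block has bounded norm, so the Schur complement is $T(1)-\theta+o(1)$. By additivity of inertia, the bounded eigenvalues of $H+X$ agree, in order, with those of $T(1)$ up to $o(1)$.

For a corresponding eigenpair $(\theta,u)$, the two block equations give
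$$\|u-\Pi u\|\to0,\qquad\|(T(1)-\theta)\Pi u\|\to0. \tag{A.9}$$
Orthonormalize the projections of the top eigenvectors and apply (A.8). The same argument applies to $-H$ and $-X$. We conclude that, when $\theta_k$ stays bounded,
$$u_k^\top Xu_k=2\tau G(\theta_k)+o_{\mathbb P}(1).$$
Since $4\tau/(1-w)=4/w$, the first two terms of (A.1) give the right side of (3.2).

**Step 6. The remaining terms.** The sixth moment bound gives $\|v-\Pi v\|\to0$ uniformly over sparse $v$. By (A.5), Assumption 1 and Lemma A.1(c), the spectral measure of $T(1)$ at $\Pi v$ tends uniformly to the measure with Cauchy transform $g\circ\Omega=G_\tau$. This measure has no atoms.

By (A.9), an eigenvector $u_l$ with bounded eigenvalue lies within $o(1)$ of a spectral subspace of $T(1)$ for an interval of vanishing length. Hence $\eta_l\to0$. Lemma A.2 and (A.2) now show that all terms of (A.1) involving $W$ are negligible. This proves (3.2). The statement on eigenvalue locations follows from (A.4) and Step 5. ∎

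### A.3 Proof of Theorem 2

Let $m_p$ be the moments of $\mu$. Its free cumulants $c_q$ are determined by the recursion
$$m_p=\sum_{q=1}^pc_q\sum_{p_1+\dots+p_q=p-q}m_{p_1}\cdots m_{p_q}. \tag{A.10}$$
Free cumulants add under free convolution. For a compactly supported law, the inverse of the Cauchy transform equals $1/y+\sum_qc_qy^{q-1}$ for small $y$. See Nica and Speicher (2006) for these facts.

**Lemma A.3.** *Under Assumptions 1 and 2, $c_1=0$, $c_2=1$, and $c_q\ge\gamma^{q-2}$ for every $q\ge3$.*

*Proof.* The assumptions give $(H^p)_{ii}\to m_p$ uniformly in $i$. Applied to vectors with two nonzero entries, they also give $(H^p)_{ij}\to0$ uniformly over $i\ne j$.

The number of closed walks of length $p$ at $i$ that visit a given $j\neq i$ is at most $\sum_a(A^a)_{ij}(A^{p-a})_{ji}=o(d^{p/2})$. So, uniformly, $(m_p+o(1))d^{p/2}$ closed walks at $i$ avoid any given bounded set of other nodes.

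Let $nd^{q/2}c_{q,n}$ be the number of $q$-tuples $(i_1,\dots,i_q)$ of distinct nodes in which cyclically consecutive nodes are adjacent. Every closed walk of positive length at $i_1$ decomposes uniquely as follows. It starts with a closed walk at $i_1$, which ends at the last departure from $i_1$. It then steps to $i_2$ and makes a closed walk there, avoiding $i_1$, until its last visit to $i_2$. It continues in this way, always avoiding the earlier nodes of the tuple, and finally steps from $i_q$ to $i_1$.

Counting these decompositions gives (A.10) with $c_{q,n}$ in place of $c_q$, up to an error $o(1)$. By induction, $c_{q,n}\to c_q$. In particular, $c_1=0$ and $c_2=1$.

We next count paths inside neighborhoods; compare Erdős and Simonovits (1982). Let $t_i=(A^3)_{ii}/d_i$ be the average degree of the graph induced on the neighbors of $i$. A path with $\ell=q-2$ edges in this graph, preceded by $i$, is one of the tuples counted above.

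Suppose $t_i\ge d^{1/4}$. Run a stationary simple random walk $x_0,\dots,x_\ell$ in the induced graph, and write $\deg$ for degrees there. A given trajectory has probability
$$\Big\{d_it_i\prod_{a=1}^{\ell-1}\deg x_a\Big\}^{-1}.$$
Since $\mathbb E(1/\deg x_a)\le1/t_i$, the walk repeats a node with probability at most $\eta=\ell^2/t_i$. Convexity of $x\log x$ gives $\mathbb E\log\deg x_a\ge\log t_i$. Hence
$$\mathbb E(\log\deg x_a\mid\text{no repeat})\ge\log t_i-\eta\log d_i .$$
By Jensen's inequality, the number of paths is
$$d_it_i\,\mathbb E\Big[1_{\{\text{no repeat}\}}\prod_{a=1}^{\ell-1}\deg x_a\Big]\ge(1-\eta)\,d_i^{-\eta\ell}\,d_it_i^\ell=(1-o(1))\,d_it_i^\ell .$$
Nodes with $t_i<d^{1/4}$ contribute $o(nd^{q/2})$ to $\sum_id_it_i^\ell$. A second use of Jensen's inequality gives
$$\sum_id_it_i^\ell\ge nd\Big(\frac{\operatorname{tr}A^3}{nd}\Big)^\ell=(\gamma^{q-2}+o(1))\,nd^{q/2}.\qquad∎$$

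*Proof of Theorem 2.* On $(0,1/\gamma)$, define the strictly convex function
$$\varphi(y)=\frac1y+\frac y{1-\gamma y}+\tau y .$$
Let $y_\gamma$ be its minimizer and $z_\gamma$ its minimum. Put $x=1/(1-\gamma y_\gamma)$. The equation $\varphi'(y_\gamma)=0$ reads $y_\gamma^{-2}=x^2+\tau$, so $x$ is the number appearing in (3.3). Also $z_\gamma=(x^2+x+2\tau)y_\gamma$. Therefore
$$\kappa(\gamma,w)=z_\gamma\,(z_\gamma-4y_\gamma/w). \tag{A.11}$$

We pass to subsequences as in Section A.2. If $|\theta_k|\to\infty$, then $\Gamma_k\to\infty$. Otherwise $\mu$ has compact support. Put $z_+=\max\operatorname{supp}\mu^\tau$. By (A.4) and (A.7), $|\theta_k|\ge z_+-o_{\mathbb P}(1)$.

All free cumulants of $\mu^\tau$ are nonnegative, and hence so are all its moments. We use Pringsheim's theorem: a power series with nonnegative coefficients is singular at its radius of convergence. Applied to the moment series, it shows that this series converges for $z>z_+$. Thus $|G(-z)|\le G(z)$ for such $z$.

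The inverse of $G$ on $(z_+,\infty)$ is real analytic. A second application of Pringsheim's theorem shows that, on all of $(0,G(z_+))$, it equals
$$\Phi(y)=\frac1y+\tau y+\sum_{q\ge2}c_qy^{q-1}.$$
Take $z>z_+$ and $y=G(z)$. Lemma A.3 and termwise comparison give $\gamma y<1$, together with
$$z=\Phi(y)\ge\varphi(y)\ge z_\gamma,\qquad 0>\Phi'(y)\ge\varphi'(y).$$
The second inequality implies $y<y_\gamma$. By continuity of $G$,
$$|\theta_k|\ge z_\gamma-o_{\mathbb P}(1),\qquad |G(\theta_k)|\le y_\gamma+o_{\mathbb P}(1).$$
When $\gamma>\gamma_c(w)$, we have $z_\gamma>4y_\gamma/w$. Theorem 1 and (A.11) then give $\Gamma_k\ge\kappa-o_{\mathbb P}(1)$. For $\lambda<\kappa$, the penalized loss is therefore strictly decreasing on $\{1,\dots,K_{\max}\}$ w.h.p. ∎

### A.4 Proof of Theorem 3

**Step 1. Reduction to the incidence matrix.** By Chernoff's inequality, w.h.p. all row sums of $B$ are $(1+o(1))r$ and all column sums are $(1+o(1))s$.

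For $i\ne j$, let $R_{ij}=((BB^\top)_{ij}-1)_+$. Condition on row $i$ of $B$, with at most $2r$ ones. The variables $R_{ij}$, $j\neq i$, are then independent, and $\mathbb Ee^{R_{ij}}\le1+C(rs/n)^2$. Since $(rs)^2=o(n)$, all row sums of $R$ are $O(\log n)$ w.h.p. It follows that $d_i=(1+o(1))rs$ uniformly, that $r/\sqrt d\to1/\gamma$, and that
$$\|A-BB^\top+rI\|=o(\sqrt d). \tag{A.12}$$

Let $J$ be the projection in $\mathbb R^N$ onto the span of the type indicators. Let the columns of $U$ be an orthonormal basis of the orthogonal complement. Define
$$P=BJB^\top,\qquad \Xi=(B-\mathbb EB)U/\sqrt r,\qquad H_1=(\Xi\Xi^\top-I)/\gamma,\qquad H_0=H-P/\sqrt d .$$
Lemma A.1(a), applied to the symmetric dilation, gives $\|B-\mathbb EB\|=O(\sqrt r)$. Since $(\mathbb EB)U=0$, we have $BB^\top=P+r\,\Xi\Xi^\top$. Hence $\|H_0-H_1\|\to0$.

The matrix $\mathbb EB$ has rank $K$, and its nonzero singular values are of order $\sqrt d$. With (A.12), this gives $\|A-(\mathbb EB)(\mathbb EB)^\top\|=O(d^{3/4})$. It also shows that $P$ has rank $K$, with positive eigenvalues of order $d$, and that the range of $P$ is within $o(1)$ of the span of the class indicators. Finally, $0\le P_{ij}\le Cr^2/N\le Cd/n$.

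**Step 2. The spectrum of $H_1$.** We have $\mathbb E\,\Xi\Xi^\top=I+o(1)$ and $\mathbb E\,\Xi^\top\Xi=\gamma^2I+o(1)$ in norm. Lemma A.1 applies, with $\epsilon_n=O(r^{-1/2})$, to
$$T^{(\delta)}=\begin{pmatrix}\delta I&\Xi\\ \Xi^\top&-\delta I\end{pmatrix}.$$

For $\delta=0$, use part (b) with $F=\operatorname{diag}(f_1I,f_2I)$, where
$$f_1=\frac1{z-f_2},\qquad f_2=\frac1{z-\gamma^2f_1}.$$
These are the Marchenko–Pastur equations. By part (c), the spectral measures of $H_1$ converge to the centered and scaled Marchenko–Pastur law $\mu$, uniformly over any deterministic family of $\exp\{O(\log^2n)\}$ unit vectors. This law has $c_q=\gamma^{q-2}$ for $q\ge2$ and upper endpoint $\gamma+2$. On $(\gamma+2,\infty)$, its Cauchy transform has inverse $1/y+y/(1-\gamma y)$, where $0<y<1/(1+\gamma)$.

For $\delta=1$, a Schur complement shows that the positive spectrum of $T^{(1)}$ consists of the numbers $\sqrt{1+x}$ with $x$ in the spectrum of $\Xi\Xi^\top$. The same holds for the free model. Write each semicircular variable as a creation operator plus its adjoint. This gives $\Xi_{\rm free}^*=L_1+L_2$, where
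$$L_1^*L_1=\mathbb E\,\Xi\Xi^\top\otimes1,\qquad L_2L_2^*=\mathbb E\,\Xi^\top\Xi\otimes1 .$$
Thus $\|\Xi_{\rm free}^*v\|$ lies between $1-\gamma-o(1)$ and $1+\gamma+o(1)$ for every unit vector $v$. By Lemma A.1(a), the spectrum of $H_1$ lies in $[-2-o(1),\gamma+2+o(1)]$ w.h.p.

By Weyl's inequalities, $H$ has exactly $K$ diverging eigenvalues, and they are positive. Its $(K+j)$th largest eigenvalue tends to $\gamma+2$ for each fixed $j\ge1$. Its smallest eigenvalue is at least $-2-o(1)$.

**Step 3. The assumptions.** Let $v$ be sparse and let $e$ be a normalized class indicator. For nonreal $z$, Step 2 and polarization give, uniformly in $v$,
$$e^\top(z-H_0)^{-1}v=g(z)\,e^\top v+o(1)=o(1).$$
So $(z-H_0)^{-1}v$ is asymptotically orthogonal to the range of $P$. The matrix
$$(z-H)^{-1}P/\sqrt d=(z-H)^{-1}(z-H_0)-I$$
is bounded and vanishes on the orthogonal complement of that range. The resolvent identity now gives $v^\top(z-H)^{-1}v\to g(z)$ uniformly. Hence $\mu_v\to\mu$ uniformly.

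The entry bound on $P$ gives
$$\|PH^av\|\le Cdn^{-1/2}\|H^av\|_1\le Cdn^{-1/2}(2\sqrt d)^a\sqrt L .$$
Therefore
$$\|H^pv-H_0^pv\|=\Big\|\sum_{a<p}H_0^{p-1-a}\frac P{\sqrt d}H^av\Big\|\le C_p\Big(\frac{d^pL}n\Big)^{1/2}.$$
This tends to zero for $p=3$, and for every $p$ when $d=n^{o(1)}$. Since $H_0$ is bounded, the required moment bounds follow. Also $\mathcal C_n\sqrt d\to c_3=\gamma$.

**Step 4. The gains.** Pass to subsequences on which the preceding limits hold almost surely, and apply Theorem 1 conditionally on $A$. For $k\le K$ it gives $\Gamma_k\to\infty$.

Since $\varphi'(1/(1+\gamma))=\tau>0$, we have $y_\gamma<1/(1+\gamma)$. Hence $\psi(\gamma+2,\tau)=z_\gamma$. The infimum is attained at some $\omega_*>\gamma+2$, and $G(z_\gamma)=g(\omega_*)=y_\gamma$.

The moments of $\mu$ are nonnegative and $m_3>0$, so $|g(-\omega_*)|<g(\omega_*)$. The negative eigenvalues of $H+X$ therefore have limiting absolute value at most $\omega_*+\tau|g(-\omega_*)|<z_\gamma$. Thus $\theta_k\to z_\gamma$ for every fixed $k>K$. Equations (3.2) and (A.11) give $\Gamma_k\to\kappa(\gamma,w)$, and the selection statements follow. ∎

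### A.5 Proof of Theorem 4

Put $Z=Y/w$ and $E=Z-A$. Lemma A.1 gives $\|E\|\le(2+o(1))\sqrt{\tau D}$ and $\|W\|=O(\sqrt n)$ w.h.p. We work on this event.

For any two node sets of size at least $\pi_0n/3$, the proportion of training pairs between them is $w+O(n^{-1/2})$. Consider a labeling whose blocks have at least this size. Let $\Pi$ be the projection onto its block indicators, and put $Q=\Pi Z\Pi$. The entries of $Q$ are $O(D/n)$, and the fitted matrix agrees with $Q$ entrywise up to factors $1+O(n^{-1/2})$.

Up to terms that do not depend on the labeling and errors $O(D^2/\sqrt n)=o(D)$, the training and validation losses are therefore
$$-\|Q\|_F^2\qquad\text{and}\qquad-\|Q\|_F^2+\frac2{1-w}\langle E,Q\rangle . \tag{A.13}$$
If $Q'$ comes from a refinement, then $\|Q'\|_F^2-\|Q\|_F^2=\|Q'-Q\|_F^2$.

We find a good refinement by hyperplane rounding (Goemans and Williamson, 1995). Take a centered Gaussian vector with unit variances and covariances $\rho_{ij}=(A^2)_{ij}/D$ for $i\ne j$. It exists because the diagonal entries of $A^2/D$ are at most one. Let $\zeta$ be its vector of signs. Then
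$$\mathbb E\zeta_i\zeta_j=\frac2\pi\arcsin\rho_{ij}\in\Big[\frac2\pi\rho_{ij},\ \rho_{ij}\Big].$$
Consequently $\|\mathbb E\zeta\zeta^\top\|\le1+D$, and
$$\mathbb E\,\zeta^\top A\zeta\ge\frac2\pi\gamma_nn\sqrt D,\qquad \mathbb E|\zeta^\top Q\zeta|\le\|Z\|\,\mathbb E\|\Pi\zeta\|^2=O(D^2).$$

By Chebyshev's inequality, splitting the blocks according to $\zeta$ is inadmissible with probability $O(D/n)$. That event contributes $O(D^2)$ to $\mathbb E\,\zeta^\top(Z-Q)\zeta$. Hence some admissible $\zeta$ gives a refinement with
$$\|Q'-Q\|_F\ge\frac{\zeta^\top(Z-Q)\zeta}n\ge\Big(\frac2\pi\gamma_n-2\sqrt\tau-o(1)\Big)\sqrt D .$$
The hypothesis gives $2\sqrt\tau\le2\gamma_n/15$, and $2/\pi-2/15>1/2$. By (A.13), the refinement with the smallest training loss therefore has $\Delta:=\|Q'-Q\|_F\ge\gamma_n\sqrt D/2$ for large $n$.

The matrix $Q'-Q$ has rank at most $2k$, so
$$\frac2{1-w}|\langle E,Q'-Q\rangle|\le(4\sqrt2+o(1))\sqrt{\frac{kD}{w(1-w)}}\;\Delta\le0.38\,\gamma_n\sqrt D\,\Delta .$$
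By (A.13), the validation loss falls by at least
$$\Delta(\Delta-0.38\gamma_n\sqrt D)-o(D)\ge0.06\,\gamma_n^2D-o(D)\ge\gamma_n^2D/20 .$$
All estimates are uniform in the initial labeling. ∎

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $\nu=\|A-P\|+\sqrt D$. Write the weights of either loss as $1+W'_{ij}$, with $W'_{ii}=-1$. Lemma A.1 gives $\|W'\|=O(\sqrt n)$ and $\|W'\circ A\|=O(\sqrt D)$ w.h.p.

For $Q\in\mathcal P_q$ and $\Delta=Q-P$, the loss of $Q$ minus the loss of $P$ equals
$$\|\Delta\|_F^2-2\langle A-P+W'\circ A,\Delta\rangle+\langle W',\Delta\circ(Q+P)\rangle .$$
Both $\Delta$ and $\Delta\circ(Q+P)$ have bounded rank. The latter has Frobenius norm $O(D\|\Delta\|_F/n)$. The display is therefore $\|\Delta\|_F^2+O(\nu\|\Delta\|_F)$, uniformly in $Q$.

For $j\ge j^*$, apply this first to the training loss to obtain $\|\hat P_j-P\|_F=O(\nu)$. Applying it to the validation loss then gives $|\mathrm{CV}(\hat P_j)-\mathrm{CV}(P)|=O(\nu^2)$. For $j<j^*$, it gives $\mathrm{CV}(\hat P_j)-\mathrm{CV}(P)\ge c^2D^2/2$. The result follows because $\nu^2\ll\Lambda_n\ll D^2$. ∎

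*Proof of Proposition 2.* By (A.12) and Lemma A.1, w.h.p.
$$\|Y/w-BB^\top\|\le(1/\gamma+2\sqrt\tau+o(1))\sqrt d .$$
Since $2\sqrt\tau<h$, this is less than $h\sqrt d$ when $\gamma$ is large. At most $N$ eigenvalues then survive the threshold. The thresholded matrix differs from $BB^\top$ by a matrix of rank at most $2N$ and norm at most $2h\sqrt d$.

Clipping cannot increase the entrywise distance to $A$. Using (A.12) again,
$$\|\hat P_{\rm svt}-A\|_F\le\frac{2\sqrt2\,h+1+o(1)}{\gamma}\sqrt{nd}.$$
For large $\gamma$, this gives $\mathrm{CV}(\hat P_{\rm svt})\le nd/4$.

The validation set contains $(1+o(1))(1-w)nd$ ordered pairs that are edges. Every $Q$ with entries in $[0,Cd/n]$ therefore has $\mathrm{CV}(Q)\ge(1-o(1))nd$. ∎
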